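# Complete Breaking of Variable Symmetries with Quasipolynomial Delay for Tractable Languages with Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry breaking for a constraint satisfaction problem (CSP) is *complete* if exactly one solution survives from each orbit of symmetric solutions. We consider the finite constraint languages that contain the constants and lie on the tractable side of the CSP dichotomy. For each of them we give a deterministic algorithm that takes an instance and generators of any group of its variable symmetries, and lists one solution per orbit with quasipolynomial delay and in quasipolynomial space. The structure of the group is unrestricted, so row and column symmetries and the vertex symmetries of graph problems are covered. For all other languages with constants, finding even one solution is NP-hard. The main idea is to complete a partial solution so symmetrically that it can be recovered from a Sylow subgroup of the automorphism group of the completion.

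We also show that adding polynomially many lexleader constraints to a 2-SAT instance can make it NP-complete to decide whether a second solution exists. Hence, unless P = NP, the polynomial delay claimed for such constraints by Januschowski, Smith and van Dongen is impossible.

## 1 Introduction

Someone who asks for all solutions of a symmetric CSP usually wants one solution from each orbit. The output may be exponentially long, so efficiency is measured by the *delay*: the longest wait for the next solution or for termination. If a class of CSPs remains tractable when variables are assigned values, then backtracking lists all solutions with polynomial delay (Cohen, 2004). However, a single orbit may contain exponentially many of them.

Januschowski, Smith and van Dongen (2010) asked whether small delay survives symmetry breaking. They studied *conservative* classes, which are closed under domain reductions; tractable conservative languages are their first example. Their method adds lexleader constraints. With polynomially many of these, symmetry breaking is in general incomplete. With all of them, the instance may become super-exponentially large. The question left open is whether symmetries can be broken completely with a delay that is small in the size of the original instance.

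**Main Contribution.** We answer this question, with quasipolynomial in place of polynomial delay, for variable symmetries of all finite languages with constants. Let $\Gamma$ be such a language on the tractable side of the dichotomy. Given an instance over $\Gamma$ and generators of *any* group of its variable symmetries, we list exactly one solution per orbit, deterministically, with delay and space $2^{(\log N)^{O(1)}}$, where $N$ is the input size (Corollary 12). For the other languages with constants, finding the first solution is NP-hard.

The underlying result, Theorem 11, applies to every solution set that has an extension oracle and is closed under a given idempotent cyclic operation of fixed prime arity. It covers Horn formulas, linear codes and max-closed constraints. Corollary 13 adds two kinds of value symmetry. We do not obtain polynomial delay, and we do not treat conservative classes that lack such an operation.

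Quasipolynomial isomorphism testing does not give this result by itself, since it recognises a duplicate but does not find a new orbit. The usual remedy is to extend partial solutions level by level and to reject symmetric ones at each level. This can be exponentially wasteful even if every partial solution considered extends to a solution. For example, an alldifferent constraint on $2k$ interchangeable variables with $2k$ values has one orbit of solutions, yet its partial solutions on $k$ variables form $\binom{2k}{k}$ orbits.

We prove that a cyclic operation rules out this behaviour when the levels are chosen to suit the group. Every partial solution is charged to a solution, and only quasipolynomially many inequivalent partial solutions are charged to any one orbit.

**Structure of the Paper.** Sections 2 and 3 give notation and earlier work. Section 4 constructs the levels and the charging. Section 5 turns them into an algorithm. Section 6 draws the consequences for CSPs and shows that adding lexleader constraints does not preserve polynomial delay unless P = NP.

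## 2 Notation and Definitions

Let $X$ be a set of $n$ variables and $D$ a finite domain. An *assignment on* $W\subseteq X$ is a map $W\to D$. Given a set of solutions $S\subseteq D^X$, a *partial solution on $W$* is a restriction $s|_W$ with $s\in S$. The *oracle* for $S$ decides whether a given assignment on a given subset of $X$ is a partial solution.

A *constraint language* $\Gamma$ is a set of relations over $D$, and $\mathrm{CSP}(\Gamma)$ is the class of instances whose constraint relations lie in $\Gamma$. The language has *constants* if it contains the unary relation $\{a\}$ for every $a\in D$. A conservative language contains all unary relations, so it has constants.

An operation $f\colon D^p\to D$ is *idempotent* if $f(a,\dots,a)=a$ for all $a$. It is *cyclic* if $p\ge2$ and $f(a_1,\dots,a_p)=f(a_2,\dots,a_p,a_1)$ for all arguments. We apply operations to assignments coordinatewise. A *polymorphism* of $\Gamma$ is an operation under which every relation of $\Gamma$, and hence every solution set, is closed. Polymorphisms of a language with constants are idempotent.

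Permutations act on the right. For an assignment $u$ on $W$ and $g\in\mathrm{Sym}(X)$, the assignment $u^g$ on $W^g$ is defined by $u^g(x^g)=u(x)$. A *variable symmetry* is a permutation of $X$ that maps $S$ to itself; it need not preserve the individual constraints. For a group $G$, we write $u^G$ for the orbit of $u$, $\mathrm{Aut}_G(u)$ for its stabiliser, and $G_x$ for the stabiliser of a variable $x$. A *transversal* of $H\le G$ contains one element $t$ of each coset $tH$. Groups are given by generators, whose number can be reduced to $O(n^2)$ in polynomial time.

We write $[m]=\{1,\dots,m\}$. For $U\subseteq[m]$, the group $\mathrm{Alt}(U)$ consists of the even permutations that fix every point outside $U$. Logarithms have base two.

## 3 Related Work

Lexleader constraints are due to Crawford et al. (1996). Anders et al. (2024) show that efficiently computable complete symmetry breaking constraints for row and column symmetries would put graph isomorphism in coNP. They also observe that canonical forms give complete constraints of quasipolynomial size. These results concern checking such a constraint. Our problem is to list the solutions of a CSP that satisfy it.

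The classical methods of isomorph-free generation are orderly generation (Read, 1978), subgroup ladders (Schmalz, 1990) and canonical augmentation (McKay, 1998). Junttila et al. (2017) and Rambau (2026) give recent variants. Polynomial delay is known for unlabelled graphs (Goldberg, 1992) and for monotonic graph classes (Ramon and Nijssen, 2009). We know of no earlier subexponential delay bound for all tractable languages with constants under arbitrary groups.

We borrow several ideas. The chains of subgroups follow Schmalz, and the choice of one parent per partial solution follows McKay and the reverse search of Avis and Fukuda (1996). The recursion on orbits and blocks is that of Luks (1982). The conversion of average delay into worst-case delay in small space is the geometric amortization of Capelli and Strozecki (2023). The new ingredient is Theorem 7, which handles the large alternating groups at which Luks's recursion stops.

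Orders, membership, orbits, block systems, pointwise stabilisers, preimages under homomorphisms and composition series can be computed in polynomial time (Seress, 2003). So can Sylow subgroups (Kantor, 1985). A transversal can be computed in time polynomial in the degree and the index. We also use the following five results.

**Fact A** (Bulatov et al., 2005; Barto and Kozik, 2012; Bulatov, 2017; Zhuk, 2020). *Let $\Gamma$ be a finite language with constants. If $\Gamma$ has a cyclic polymorphism of prime arity, then $\mathrm{CSP}(\Gamma)$ is in P. Otherwise it is NP-complete.*

The first alternative is what we call the tractable side of the dichotomy.

**Fact B** (Babai, 2016, 2019; see also Helfgott, 2017). *Let $G\le\mathrm{Sym}(X)$ and let $u,v$ be assignments on $X$. In deterministic quasipolynomial time one can compute $\mathrm{Aut}_G(u)$, decide whether $u^g=v$ for some $g\in G$, and find such a $g$. One can also compute a canonical form $\mathrm{Can}_G(u)\in u^G$, which is the same for all members of $u^G$.*

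Padding with a blank value extends Fact B to assignments on a $G$-invariant subset of $X$.

**Fact C** (Cameron, 1981; Maróti, 2002; Babai et al., 1987; see Babai, 2016, Section 3.2). *Consider a primitive group of degree $b$ and order at least $b^{1+\log b}$, where $b$ exceeds an absolute constant. It has a subgroup of index at most $b$ that preserves a partition of the $b$ points and permutes the parts as $\mathrm{Alt}([m])$ permutes the $j$-subsets of $[m]$, for some $m\geq5$ and $1\le j\le m/2$. The subgroup and its action on $[m]$ can be found in polynomial time.*

**Fact D** (a special case of Dixon and Mortimer, 1996, Theorem 5.2A). *Let $\ell\ge9$ and $m\ge4\ell$. If $K\le\mathrm{Alt}([m])$ has index less than $\binom m\ell$, then there is a $K$-invariant set $T$ with $|T|<\ell$ and $\mathrm{Alt}([m]\setminus T)\le K$.*

**Fact E** (Unaffected Stabilizer Theorem; Babai, 2016, Theorem 1.3.1). *Let $L\le\mathrm{Sym}(X)$ and let $\varphi\colon L\to\mathrm{Alt}(U)$ be a surjective homomorphism with $|U|>\max\{8,2+\log n\}$. Then $\varphi$ maps the pointwise stabiliser of $\{x\in X:\varphi(L_x)=\mathrm{Alt}(U)\}$ onto $\mathrm{Alt}(U)$.*

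Some of these results depend on the classification of finite simple groups.

## 4 Charging Partial Solutions to Solutions

In this section and the next we work with solution sets rather than constraints. Fix a prime $p$, and let $f$ be an idempotent cyclic operation of arity $p$ on $D$.

**Definition 1** (System). *A system is a triple $(X,G,S)$ in which $S\subseteq D^X$ is nonempty and closed under $f$, and $G$ is a group of variable symmetries of $S$. It is given by generators of $G$ and the oracle for $S$.*

An oracle call or an evaluation of $f$ counts as one step. *Quasipolynomial* means $2^{(\log(n+|D|))^{O(1)}}$, with constants that depend only on $p$. All subroutines are deterministic, so repeating a computation repeats all of its choices.

### 4.1 Symmetric Completions

The first lemma is an averaging argument. The link between cyclic operations and fixed points is familiar in universal algebra (see Barto and Kozik, 2012; Meyer and Starke, 2024).

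**Lemma 2.** *Let $(X,G,S)$ be a system, and let $P\le G$ be a $p$-group that fixes every variable in $W$. Every partial solution $u$ on $W$ extends to a solution fixed by $P$, and such a solution can be found in polynomial time.*

*Proof.* Compute a series $1=P_0\trianglelefteq P_1\trianglelefteq\dots\trianglelefteq P_j=P$ with factors of order $p$. Use the oracle to extend $u$ to a solution, which is fixed by $P_0$.

Suppose that the solution $s$ extends $u$ and is fixed by $P_{i-1}$. Choose $g\in P_i\setminus P_{i-1}$ and put
$$s'=f(s,s^g,\dots,s^{g^{p-1}}).$$
Every argument is a solution that extends $u$. Every argument is fixed by $P_{i-1}$, because $g$ normalises $P_{i-1}$. By closure and idempotence, $s'$ has the same properties. Since $g^p\in P_{i-1}$, applying $g$ shifts the arguments cyclically. Hence $g$ fixes $s'$, and so does $P_i$. □

Next we show that a $p$-group leaves a trace that is easy to find.

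**Definition 3** (Jordan set). *Let $P\le\mathrm{Sym}([m])$. A nonempty set $O\subseteq[m]$ is a Jordan set of $P$ if the subgroup of $P$ fixing all points outside $O$ is transitive on $O$.*

Singletons are Jordan sets. A Jordan set of a group is a Jordan set of every larger group.

**Lemma 4.**

1. *A $p$-group $P\le\mathrm{Sym}([m])$ has at most $2m$ Jordan sets, and they can be listed in polynomial time.*
2. *If $U\neq\emptyset$ and $P$ is a Sylow $p$-subgroup of $\mathrm{Alt}(U)$, then $U$ is a union of at most $p(1+\log|U|)$ Jordan sets of $P$.*

*Proof.* (1) A Jordan set is an orbit of a $p$-group, so its size is a power of $p$. Let $O$ and $O'$ be intersecting Jordan sets with $|O|\ge|O'|$. Their union is a Jordan set, and $|O|\le|O\cup O'|<2|O|$. Hence $O'\subseteq O$. The Jordan sets therefore form a laminar family, which has at most $2m$ members.

Given $x\in Y\subseteq[m]$, replace $Y$ by the orbit of $x$ under the pointwise stabiliser of $[m]\setminus Y$, and repeat until nothing changes. Every Jordan set $O$ with $x\in O\subseteq Y$ stays inside $Y$. So the process ends with the largest such set. The Jordan sets containing $x$ form a chain. Its largest member is found by starting from $[m]$. Any other member $O$ is found by starting from $[m]\setminus\{y\}$, where $y\notin O$ lies in the next larger member. Trying all $x$ and $y$ lists all Jordan sets.

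(2) Use the base-$p$ expansion of $|U|$ to split $U$ into at most $(p-1)(1+\log|U|)$ parts of $p$-power size. If $p=2$ and a part has size two, split it into singletons. Let an elementary abelian group act regularly on each part. Its nonidentity elements are even: they have odd order, or they are products of $2^{j-1}$ transpositions with $j\ge2$. The direct product of these groups is a $p$-subgroup of $\mathrm{Alt}(U)$ that has the parts as Jordan sets. Every Sylow $p$-subgroup contains a conjugate of it. □

### 4.2 Choosing the Levels

Let $n\ge2$ and put $\ell=\lceil\log n\rceil+9$. The following case distinction is standard in isomorphism testing.

**Lemma 5.** *Given $G\le\mathrm{Sym}(X)$, one can find in quasipolynomial time a subgroup $H$ of quasipolynomial index with one of the following properties.*

*(a) Every orbit of $H$ has at most $n/2$ variables.*

*(b) There are an $H$-invariant set $\Delta$ with $|\Delta|>n/2$ and a surjective homomorphism $\varphi\colon H\to\mathrm{Alt}([m])$ with $4\ell\le m\le n$, such that $\varphi(H_x)$ is intransitive on $[m]$ for every $x\in\Delta$.*

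*In case (b), $\Delta$ and $\varphi$ are found as well.*

*Proof.* If no orbit of $G$ has more than $n/2$ variables, take $H=G$. Otherwise let $\Delta$ be the large orbit. Find a system of $b\ge2$ blocks in $\Delta$ on which $G$ acts primitively. If Fact C does not apply to this action, its kernel has quasipolynomial index and satisfies (a).

If Fact C applies, let $H$ be the preimage of the subgroup that it provides, and let $\varphi$ be the action of $H$ on $[m]$. Then $H$ permutes $\binom mj\ge2$ equally large parts of $\Delta$ as $\varphi(H)$ permutes the $j$-subsets of $[m]$. In particular $m\le n$. If $m<4\ell$, then $\ker\varphi$ has index at most $n(4\ell)!$ in $G$ and satisfies (a). Otherwise (b) holds, because $\varphi(H_x)$ preserves a $j$-subset for each $x\in\Delta$. □

**Definition 6** (Ladder). *A ladder for a system $(X,G,S)$ consists of*

- *sets $\emptyset=W_0\subseteq W_1\subseteq\dots\subseteq W_r=X$;*
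- *groups $G_0\le G_1\le\dots\le G_r=G$ such that $W_k$ is $G_k$-invariant;*
- *maps $e_1,\dots,e_r$, where $e_k$ sends each partial solution on $W_k$ to a solution that extends it.*

*Let $R_k$ be the set of partial solutions $u$ on $W_k$ with $\mathrm{Can}_{G_k}(u)=u$. The ladder has cost $Q$ if the sets $W_k$, the groups $G_k$ and any value of an $e_k$ can be computed in time $Q$, and the following hold for $1\le k\le r$.*

*(L1) $r\le n+1$ and $|W_k\setminus W_{k-1}|\le n/2$.*

*(L2) $|G_k:G_{k-1}|\le Q$.*

*(L3) Given $s\in S$, the set $\{u\in R_k:e_k(u)\in s^G\}$ can be listed in time $Q$.*

Condition (L3) is the charging described in the introduction. It implies that $|R_k|$ is at most $Q$ times the number of orbits of solutions.

**Theorem 7.** *Every system with at least two variables has a ladder of quasipolynomial cost.*

*Proof.* For (L3) it suffices to list, in quasipolynomial time, a set of candidates in $R_k$ that contains the required set. Fact B then removes the false candidates. For $k=r$, the map $e_r$ is the identity and the only candidate is $\mathrm{Can}_G(s)$.

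Take $H$ from Lemma 5, and let $t$ range over a transversal of $H$ in $G$.

*Case (a).* Let $r$ be the number of orbits of $H$, and let $W_k$ be the union of the first $k$ of them. For $k<r$, put $G_k=H$ and let $e_k(u)$ be the lexicographically least solution extending $u$. Conditions (L1) and (L2) are immediate. If $u\in R_k$ and $e_k(u)=s^{th}$ with $h\in H$, then $u=\mathrm{Can}_H(s^t|_{W_k})$. This gives one candidate for each $t$.

*Case (b): the sets and the groups.* For $x\in\Delta$, the index of $\varphi(H_x)$ in $\mathrm{Alt}([m])$ is at most
$$|H:H_x|\le n<4^\ell\le\binom m\ell .$$
Let $T(x)$ be the set given by Fact D. Its complement is the unique orbit of $\varphi(H_x)$ with more than $m/2$ points. Hence $T(x)$ is computable, and $T(x^h)=T(x)^{\varphi(h)}$ for $h\in H$. It is nonempty because $\varphi(H_x)$ is intransitive.

For $0\le k\le m$ put
$$W_k=\{x\in\Delta:T(x)\subseteq[k]\},\qquad G_k=\varphi^{-1}(\mathrm{Alt}([k])).$$
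Then $W_0=\emptyset$, $W_m=\Delta$ and $G_m=H$, and $W_k$ is $G_k$-invariant. Put $r=m+1$, $W_r=X$ and $G_r=G$. Each index in (L2) is at most $m$ or equals $|G:H|$.

Since $\varphi(H)$ is transitive, the number of $x\in\Delta$ with $k\in T(x)$ is the same for all $k\in[m]$. This number is therefore at most $\ell n/m\le n/4$, and it bounds $|W_k\setminus W_{k-1}|$ for $k\le m$. As $|X\setminus\Delta|<n/2$, condition (L1) holds.

*Case (b): the completions.* Fix $k$ with $1\le k\le m$, and put $U=[m]\setminus[k]$ and $L=\varphi^{-1}(\mathrm{Alt}(U))$. Let $M$ be the pointwise stabiliser of $W_k$ in $L$, and let $P$ be a Sylow $p$-subgroup of $M$. Define $e_k(u)$ to be the $P$-fixed solution found by Lemma 2.

For $x\in W_k$ we have $U\subseteq[m]\setminus T(x)$, so $\varphi(L_x)=\mathrm{Alt}(U)$. Fact E gives
$$\varphi(M)=\mathrm{Alt}(U)\quad\text{if }|U|\ge\ell. \tag{1}$$
Consequently,
$$U\text{ is a union of at most }p\ell\text{ Jordan sets of }\varphi(P). \tag{2}$$
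Indeed, if $|U|<\ell$ then singletons suffice. Otherwise $\varphi(P)$ is a Sylow $p$-subgroup of $\mathrm{Alt}(U)$ by (1), and Lemma 4(2) applies.

Let $E=\{h\in H:U^{\varphi(h)}=U\}$. The kernel of the action of $E$ on $U$ is $G_k$. So $MG_k$ is a subgroup of $E$ of index at most $|\mathrm{Sym}(U):\varphi(M)|$. This is at most $2$ if $|U|\ge\ell$, by (1), and less than $\ell!$ otherwise. Let $C$ be a transversal of $MG_k$ in $E$.

*Case (b): recovering the partial solution.* Let $s\in S$ be given. For each $t$, compute $A_t=\mathrm{Aut}_H(s^t)$ and a Sylow $p$-subgroup $P_t$ of $A_t$. List all sets $V$ of size $|U|$ that are unions of at most $p\ell$ Jordan sets of $\varphi(P_t)$. By Lemma 4(1) there are at most $(2m+1)^{p\ell}$ of them. For each $V$, find $h_V\in H$ with $V^{\varphi(h_V)}=U$. The candidates are
$$\mathrm{Can}_{G_k}\bigl(s^{t h_V c}|_{W_k}\bigr)\qquad\text{for all } t,\ V \text{ and } c\in C. \tag{3}$$
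They can be listed in quasipolynomial time.

Suppose that $u\in R_k$ and $e_k(u)=s^{th}$ with $h\in H$. We show that $u$ occurs in (3). Since $P$ fixes $e_k(u)$, the $p$-group $hPh^{-1}$ lies in $A_t$. By Sylow's theorem, $ahPh^{-1}a^{-1}\le P_t$ for some $a\in A_t$. Replacing $h$ by $ah$ does not change $s^{th}$, so we may assume that $hPh^{-1}\le P_t$.

By (2), the set $V=U^{\varphi(h)^{-1}}$ is a union of at most $p\ell$ Jordan sets of $\varphi(hPh^{-1})$, and hence of $\varphi(P_t)$. So $V$ is on the list for $t$. Now $h_V^{-1}h\in E$, which gives $h=h_V\,c\,\mu\,g$ with $c\in C$, $\mu\in M$ and $g\in G_k$. The element $\mu$ fixes $W_k$ pointwise, and $g$ preserves $W_k$. Therefore
$$u=s^{th}|_{W_k}=\bigl(s^{th_Vc}|_{W_k}\bigr)^{g}.$$
As $u$ is canonical for $G_k$, it occurs in (3). □

**Example 8.** *Let the variables be the pairs from a large vertex set $[m]$, let $D=\{0,1\}$, and let $G$ consist of all relabellings of the vertices. Then $T(x)=x$, and a partial solution on $W_k$ is a graph on the first $k$ vertices. If at least $\ell$ vertices remain, the completion splits them into $O(\log m)$ clusters. Each cluster is permuted transitively by a $p$-group of automorphisms that moves no other vertex.*

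*A relabelled copy of the completion can have exponentially many non-isomorphic induced subgraphs. A Sylow $p$-subgroup of its automorphism group, however, offers at most $2m$ possible clusters. Deleting $O(\log m)$ of these in all possible ways recovers the original graph up to isomorphism.*

## 5 Finding One Solution per Orbit

Storing the sets $R_k$ could take exponential space. Instead we arrange the partial solutions in a list through which we can move, and in which we can locate all entries charged to a given orbit.

**Definition 9** (Catalogue). *A catalogue for a system $(X,G,S)$ is a finite, totally ordered set of keys with a map $\mathrm{sol}$ from keys to $S$ whose image meets every orbit. It has cost $c$ if each of the following operations takes time at most $c$:*

- *finding the first key, finding the successor of a key or reporting that it has none, and comparing two keys;*
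- *evaluating $\mathrm{sol}$;*
- *given $s\in S$, listing $\mathrm{Keys}(s)=\{\kappa:\mathrm{sol}(\kappa)\in s^G\}$, possibly with repetitions.*

In a catalogue of cost $c$, every orbit has between $1$ and $c$ keys.

**Theorem 10.** *Every system has a catalogue of quasipolynomial cost, whose operations are carried out by algorithms that take the system as input.*

*Proof.* We use recursion on $n$. If $n\le1$, then $G$ is trivial and the solutions themselves serve as keys. Otherwise take the ladder of Theorem 7, and put $Y_k=W_k\setminus W_{k-1}$.

*Subsystems.* For $1\le k\le r$ and $u\in R_{k-1}$, define $\Sigma_k(u)$ as follows. Its variables are $Y_k$. Its group is the restriction of $\mathrm{Aut}_{G_{k-1}}(u)$ to $Y_k$; note that $G_{k-1}$ preserves both $W_{k-1}$ and $W_k$. Its solutions are the assignments $v$ on $Y_k$ for which $u\cup v$ is a partial solution.

This set of solutions is nonempty and invariant under the group. It is closed under $f$ because $f$ is idempotent. Its oracle adjoins $u$ to the query and calls the oracle for $S$. So $\Sigma_k(u)$ is a system with at most $n/2$ variables, and it has a catalogue by recursion.

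*Steps.* A *step* is a triple $(k,u,\kappa)$ in which $u\in R_{k-1}$ and $\kappa$ is a key of $\Sigma_k(u)$. Its *level* is $k$, and its *target* is $\mathrm{Can}_{G_k}(u\cup\mathrm{sol}(\kappa))\in R_k$.

Given $w\in R_k$, we compute a list $\mathrm{In}_k(w)$ as follows. For each $t$ in a transversal of $G_{k-1}$ in $G_k$, find $g\in G_{k-1}$ such that $u=w^{tg}|_{W_{k-1}}$ is canonical for $G_{k-1}$. Put $v=w^{tg}|_{Y_k}$. Append $(k,u,\kappa)$ for every $\kappa\in\mathrm{Keys}(v)$, computed in $\Sigma_k(u)$.

The list is nonempty. We claim that it consists exactly of the steps of level $k$ with target $w$. For a listed step, $\mathrm{sol}(\kappa)=v^a$ with $a\in\mathrm{Aut}_{G_{k-1}}(u)$. Hence $u\cup\mathrm{sol}(\kappa)=w^{tga}$, and the target is $w$.

Conversely, let $(k,u',\kappa)$ have target $w$. Then $u'\cup\mathrm{sol}(\kappa)=w^{tg'}$ for some $t$ in the transversal and some $g'\in G_{k-1}$. Let $g,u,v$ be the objects computed for this $t$. The assignments $u$ and $u'$ are canonical and lie in the same $G_{k-1}$-orbit, so $u=u'$. Thus $g^{-1}g'$ fixes $u$ and maps $v$ to $\mathrm{sol}(\kappa)$. So $\kappa\in\mathrm{Keys}(v)$, and the step is listed.

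*The order.* Call the first entry of $\mathrm{In}_k(w)$ the *designated step* of $w$ at level $k$. We arrange all steps in a rooted tree. The steps of level $1$ are the children of an artificial root; here $R_0$ contains only the empty assignment. For $k\ge2$, the parent of $(k,u,\kappa)$ is the designated step of $u$ at level $k-1$. Siblings differ only in their last component, and we order them by it.

The keys of the new catalogue are the steps, in depth-first preorder. For a step of level $k$ with target $w$, we define $\mathrm{sol}$ to be $e_k(w)$.

*The operations.* The first key is the first child of the root.

To find the successor of a step of level $k$, compute its target $w$ and the list $\mathrm{In}_k(w)$. If $k<r$ and the step is designated, return its first child, which is given by the first key of $\Sigma_{k+1}(w)$. Otherwise the step is a leaf. Starting from it, climb towards the root until a step has a next sibling, and return that sibling. If no such step exists, there is no successor.

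To compare two steps, compute their paths from the root. Either one path is a prefix of the other, or the paths separate at two siblings, which we compare recursively.

To list $\mathrm{Keys}(s)$, use (L3) to find, for each $k$, all $w\in R_k$ with $e_k(w)\in s^G$. Concatenate the lists $\mathrm{In}_k(w)$. The result is nonempty because $w=\mathrm{Can}_G(s)$ qualifies for $k=r$. So $\mathrm{sol}$ meets every orbit.

*The cost.* Let $Q\ge n+|D|$ be a quasipolynomial bound on the cost of all ladders and all uses of Fact B in the recursion. Subsystems are recomputed whenever they are needed. Each operation computes $O(rQ)$ lists $\mathrm{In}_k(w)$, and each list needs at most $Q$ recursive calls by (L2). There are $O(r)$ further recursive calls. The remaining work is $Q^{O(1)}$, apart from passing on oracle queries and copying the results of recursive calls. Hence the cost satisfies $c(n)\le Q^{O(1)}c(\lfloor n/2\rfloor)$, and $c(n)=Q^{O(\log n)}$. □

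Fix a catalogue and a quasipolynomial integer bound $c$ on its cost. Number the keys $1,\dots,K$ in order. Call a key $\kappa$ *leading* if it is the least member of $\mathrm{Keys}(\mathrm{sol}(\kappa))$. This can be tested in time $O(c^2)$, and every orbit has exactly one leading key. Since no orbit has more than $c$ keys,
$$\text{at least } j/c \text{ of the first } j \text{ keys are leading, for every } j\le K. \tag{4}$$

Algorithm 1 turns (4) into a delay bound by geometric amortization (Capelli and Strozecki, 2023). Put $z=\lceil n\log|D|\rceil$, so that $K\le2^zc$. Define the zones $Z_0=[1,c]$ and $Z_i=(2^{i-1}c,\,2^ic]$ for $1\le i\le z$. Each zone has a *cursor*, which stores a key and its number. Cursor $i$ is *finished* once it stands on key number $\min\{K,2^ic\}$.

**Input:** a system $(X,G,S)$.
**Output:** the canonical solution of each orbit.

1. Place cursors $0,\dots,z$ before the first key, and set $i\leftarrow z$.
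2. Move cursor $i$ forward one key at a time, at most $2c$ times. Stop early if it is finished or has just moved onto a leading key in $Z_i$.
3. If it has just moved onto a leading key $\kappa$ in $Z_i$, print $\mathrm{Can}_G(\mathrm{sol}(\kappa))$ and set $i\leftarrow z$. Otherwise set $i\leftarrow i-1$.
4. If $i\ge0$, go to Step 2.

**Algorithm 1:** Listing One Solution per Orbit.

**Theorem 11.** *Fix a prime $p$. Let $S\subseteq D^X$ be nonempty and closed under an idempotent cyclic operation $f$ of arity $p$, and let $G$ be any group of variable symmetries of $S$. Given $f$, generators of $G$ and the oracle for $S$, Algorithm 1 prints exactly one solution from each orbit. Its delay and space are quasipolynomial in $|X|+|D|$.*

*Proof.* Before the first output, between two outputs and after the last output, the cursors make at most $2c(z+1)$ moves in total. Each move and each output takes quasipolynomial time. Only the cursors are kept between moves. This proves the bounds on delay and space. The zones are disjoint, so no key is printed twice.

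It remains to show that every leading key is printed. We prove by induction on $i$ that, at termination, all leading keys with number at most $2^ic$ have been printed.

The last turn of cursor $0$ prints nothing and allows $2c$ moves. So cursor $0$ is finished, and the claim holds for $i=0$.

Assume the claim for some $i<z$. If $K\le2^ic$, there is nothing more to prove. Otherwise, by (4), cursors $0,\dots,i$ have printed at least $2^i$ keys. The algorithm restarts from cursor $z$ after every output. So each of these outputs was preceded by a separate turn in which cursor $i+1$ printed nothing. In each such turn, cursor $i+1$ made $2c$ moves or ended up finished. Since $2^i\cdot2c=2^{i+1}c$, it is finished at termination. It has therefore printed all leading keys in $Z_{i+1}$. □

## 6 Adding Symmetry Breaking Constraints to CSPs

The condition $s=\mathrm{Can}_G(s)$ is a complete symmetry breaking constraint. Theorem 11 shows that we can add it and still list the solutions with small delay.

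**Corollary 12.** *Let $\Gamma$ be a finite language with constants.*

1. *Suppose that $\Gamma$ has a cyclic polymorphism of prime arity. Given an instance of $\mathrm{CSP}(\Gamma)$ and generators of any group $G$ of its variable symmetries, the solutions with $s=\mathrm{Can}_G(s)$ can be listed deterministically with delay and space quasipolynomial in the input size.*
2. *Otherwise, finding one solution is NP-hard.*

*Proof.* In the first case the polymorphism is idempotent. An oracle query is the instance together with some constant constraints, so Fact A answers it in polynomial time. We test satisfiability and then apply Theorem 11. The second case is part of Fact A. □

Unless P = NP, the first case includes every finite conservative language whose CSP is solvable in polynomial time.

Theorem 11 also applies without a bound on the arity of the constraints. For Horn formulas we take $f=\min$. For linear equations over a fixed finite field we take the mean of $p$ arguments, where $p$ differs from the characteristic. For extensional max-closed constraints (Jeavons and Cooper, 1995) we take $f=\max$, and the domain may be part of the input.

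Two kinds of value symmetry can be included.

**Corollary 13.** *Fix $D$ and an idempotent cyclic operation $f$ of prime arity. Let $S\subseteq D^X$ be closed under $f$ and given by its oracle. Let $G$, given by generators, preserve $S$ and consist of maps $(x,a)\mapsto(x^g,\pi_{g,x}(a))$ with $\pi_{g,x}\in\mathrm{Sym}(D)$. Suppose that*

*(a) $\pi_{g,x}$ is independent of $x$ for every $g$, or*

*(b) every $\pi_{g,x}$ is an automorphism of $(D,f)$.*

*Then one solution per orbit can be listed with quasipolynomial delay and space.*

*Proof.* We may assume that $S\neq\emptyset$.

(a) The variable symmetries in $G$ form a subgroup of index at most $|D|!$. Take a catalogue for this subgroup, and replace $\mathrm{Keys}(s)$ by the union of $\mathrm{Keys}(s^t)$ over a transversal. The result is a catalogue for $G$. Run Algorithm 1, printing $\mathrm{sol}(\kappa)$ itself.

(b) Let $\Pi$ be the automorphism group of $(D,f)$. Encode $s\in S$ as the assignment $(x,\pi)\mapsto\pi(s(x))$ on $X\times\Pi$. The encoded set is closed under $f$, and its oracle reduces to that of $S$. On the encodings, $g$ acts as the variable symmetry $(x,\pi)\mapsto(x^g,\pi\circ\pi_{g,x}^{-1})$. Apply Theorem 11. □

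Part (b) covers symmetries that negate some of the literals of a 2-SAT formula, with $f$ the ternary majority operation. It also lists the codewords of a linear code over a fixed finite field up to any given group of monomial automorphisms.

Finally, we return to lexleader constraints. The lexleader constraint of a symmetry $g$ is $s\le_{\mathrm{lex}}s^g$. Januschowski et al. (2010, Corollaries 8 and 9) state that conservative classes keep polynomial delay under a family of such constraints, which includes those of all products of disjoint transpositions. Binary Boolean CSPs form a conservative class with polynomial delay. The next theorem therefore contradicts their statement unless P = NP.

**Theorem 14.** *Consider Boolean CSPs that consist of disjoint constraints $y\ne\bar y$, together with the lexleader constraints of some symmetries that are products of disjoint transpositions. Deciding whether such a CSP has at least two solutions is NP-complete.*

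*Proof.* Membership in NP is clear. Let $F$ be a 3-CNF formula on $x_1,\dots,x_k$ with three distinct variables in every clause. Take $k+4$ pairs $y\ne\bar y$ and any order on their variables. Name them so that $y$ precedes $\bar y$ in each pair, and so that the unbarred variables appear as $u_1,u_2,u_3,t,x_1,\dots,x_k$.

Two assignments satisfying the disequalities first differ at an unbarred variable. So only unbarred positions matter in a lexicographic comparison. Add the lexleader constraints of the following symmetries.

- For $j=1,2,3$, take $(u_j\ \bar u_j)$. Its constraint forces $u_j=0$.
- For each $i$, take $(u_1\ t)(\bar u_1\ \bar t)(x_i\ \bar x_i)$. Its constraint is $[u_1,x_i]\le_{\mathrm{lex}}[t,\bar x_i]$, which says that $t=1$ or $x_i=0$.
- For each clause $\lambda_1\vee\lambda_2\vee\lambda_3$, read $\neg x_i$ as $\bar x_i$ and take $(t\ \bar t)\prod_{j}(u_j\ \lambda_j)(\bar u_j\ \bar\lambda_j)$. Since $t\neq\bar t$, its constraint is $[u_1,u_2,u_3,t]\le_{\mathrm{lex}}[\lambda_1,\lambda_2,\lambda_3,\bar t]$. This says that the clause holds or $t=0$.

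Exactly one solution has $t=0$. The solutions with $t=1$ correspond to the models of $F$. □

The construction also locates the gap in their Theorem 7. Order the unbarred variables first, and assign $u_1=u_2=u_3=0$ and $t=1$. Enforcing generalised arc consistency on each lexleader constraint removes no value of any $x_i$ or $\bar x_i$, and the oracle for the disequalities accepts. Yet the branch contains no solution if $F$ is unsatisfiable.

## 7 Conclusion

For every finite language with constants on the tractable side of the dichotomy, any given group of variable symmetries can be broken completely with quasipolynomial delay and space. The cyclic polymorphism that characterises tractability also keeps the number of inequivalent partial solutions within a quasipolynomial factor of the number of inequivalent solutions, on suitably chosen sets of variables.

We leave three questions open. The first is whether the delay can be made polynomial. The second is whether the result extends to conservative classes without a cyclic polymorphism, where a replacement for Lemma 2 is needed. The third is whether it extends to all value symmetries that vary from one variable to another.
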